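# Error Bounds for γ-paraconvex Multifunctions (γ > 1) between Euclidean Spaces at Almost Every Affine Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a multifunction from $\mathbb R^n$ to $\mathbb R^m$ with closed graph, such that $F$ or $F^{-1}$ is γ-paraconvex with $1<\gamma\le2$. We prove that, for almost every affine map $\ell$, the inclusion $\ell(x)\in F(x)$ has a logarithmic error bound at each solution, and each solution persists under small changes of $\ell$. No interiority condition, constraint qualification or definability is assumed. The bound is global if the inclusion is solvable and $F$ has bounded domain. It is linear if $\gamma>2n/(n+1)$, and Hölder of every order below $1/(n(2-\gamma))$ if $3n/(2n+2)<\gamma\le 2n/(n+1)$. For $1<\gamma<2n/(n+1)$, examples exclude every order above $1/(n(2-\gamma))$.

**Keywords** Error bound · γ-paraconvex multifunction · Sard theorem · Affine perturbation · Nikodym maximal function

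**Mathematics Subject Classifications (2020)** 49J53 · 90C31 · 58K05 · 42B25

## 1 Introduction

An error bound estimates the distance from a point to the solution set of a problem by the residual at that point. Hoffman [9] proved such an estimate for linear inequalities. For an inclusion $b\in F(x)$ between Banach spaces, with $F$ closed and convex, the Robinson–Ursescu theorem [17, 20] gives a local linear error bound whenever $b$ is interior to the range of $F$. Li and Singer [14] conjectured that the bound is then global if the solution set is the sum of a bounded convex set and a closed convex cone. Zălinescu [22] and Zheng [23] proved this.

Rolewicz [19] introduced a relaxation of convexity. In the form used in [10], $F$ is *γ-paraconvex* if there is $r>0$ such that
$$tF(x)+(1-t)F(u)\subset F(tx+(1-t)u)+r\min\{t,1-t\}|x-u|^\gamma B(0,1)$$
for all $x,u$ and $t\in[0,1]$. Jourani [12] proved open mapping theorems for paraconvex multifunctions. Huang and Li [10] obtained global error bounds, and their stability, under interiority conditions.

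The results of [10] assume that $F^{-1}$ is γ-paraconvex, which makes every solution set convex. For systems of smooth equations and weakly convex inequalities it is $F$ that is paraconvex, and then interiority does not help. For example, let $F(x)=[f(x),\infty)$, where $f$ is smooth and has a very flat strict local minimum at a level $b>\inf f$. Any prescribed error bound can fail in this way. One can therefore only hope for error bounds for most problems.

Sard's theorem gives linear error bounds for almost every $b$ when $F$ is single-valued and of class $C^{n-m,1}$, $n>m$; see Bates [2], and [8] for refinements. Whitney's example [21] shows that Sard's theorem needs smoothness. Ioffe [11] proved a set-valued version for definable multifunctions, and special classes of Lipschitz functions are treated in [1]. Perturbing by affine maps instead of constants helps: the fact that almost every plane is transversal to a set of positive reach goes back to Federer [7], and this corresponds to $\gamma=2$. On the other hand, Buczolich [3] constructed a $C^1$ function of two variables whose tangent planes fill an open set. This leads to the following question.

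**Question** Does paraconvexity alone give an error bound for almost every affine perturbation of an inclusion, even when transversality fails for a set of perturbations of positive measure?

We give a positive answer in finite dimensions for every $\gamma>1$. Let $F:\mathbb R^n\to2^{\mathbb R^m}$ have closed graph $\Gamma$. Let $\mathcal A$ be the space of affine maps $\ell:\mathbb R^n\to\mathbb R^m$, with $\|\ell\|=|\nabla\ell|+|\ell(0)|$, and put
$$S(\ell)=\{x:\ell(x)\in F(x)\}.$$
A *modulus* is a continuous increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $F$ has a *stable error bound with modulus $\omega$ at $\ell$* if for every $\bar x\in S(\ell)$ there is $\tau>0$ such that
$$d(x,S(\ell'))\le\tau\,\omega\big(d(\ell(x),F(x))+\|\ell'-\ell\|\big)\tag{1.1}$$
for all $x\in\operatorname{Dom}(F)$ near $\bar x$ and all $\ell'$ near $\ell$. For $\ell'=\ell$ this is a local error bound. For $x=\bar x$ it says that the solution persists under perturbation.

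Suppose that $F$ or $F^{-1}$ is γ-paraconvex, $1<\gamma\le2$. We prove that (1.1) holds for almost every $\ell$ with the following moduli.

| Range of γ | Modulus $\omega(s)$ | Result |
|---|---|---|
| $1<\gamma\le 2$ | $(\log(2+1/s))^{-\eta}$, with $\eta=\eta(n,m,\gamma)>0$ | Theorem 3.1 |
| $\frac{3n}{2n+2}<\gamma\le\frac{2n}{n+1}$ | $s^\theta$, for every $0<\theta<\frac1{n(2-\gamma)}$ | Theorem 4.2 |
| $\frac{2n}{n+1}<\gamma\le2$ | $s$ | Theorem 4.1 |

The first line is the main result. To our knowledge it is new even for equations $f(x)=\ell(x)$ with $f\in C^{1,\alpha}$. Its proof uses an $L^2$ estimate of Nikodym type in place of Sard's theorem. Theorem 5.1 shows that the threshold $2n/(n+1)$ cannot be lowered and the exponent $1/(n(2-\gamma))$ cannot be raised. These theorems do not contain those of [10], which concern a given $b$ and allow infinite dimensions.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, $B(z,t)$ is a closed ball, and $\mu$ is Lebesgue outer measure. For an affine subspace $\Pi$, we write $\Pi^\perp$ for the orthogonal complement of its direction. Thus
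$$(\operatorname{gph}\ell)^\perp=\{(\nabla\ell^{T}\lambda,-\lambda):\lambda\in\mathbb R^m\}.$$
The orthogonal projection onto a subspace $V$ is $P_V$. Half-spaces are closed and have the origin on their boundary. We put $\alpha=\gamma-1$ and $\kappa=n(2-\gamma)$. The positive constants $C,c$ may change from line to line, but do not depend on the small parameters.

## 2 Normal Cones of γ-paraconvex Multifunctions

Let $E$ be a closed subset of a Euclidean space, and let $N(E,z)$ be its limiting normal cone. We use the following facts from [18, Chapters 6 and 8].

- **(N1)** The map $N(E,\cdot)$ has closed graph. If $w$ is a nearest point of $E$ to $p$, then $p-w\in N(E,w)$.
- **(N2)** If $g$ is $C^1$ near $w$, and $w$ is a local minimizer of $g+\sigma|\cdot-z|$ on $E$, then $|\nabla g(w)+\nu|\le\sigma$ for some $\nu\in N(E,w)$.
- **(N3)** If $\Phi$ is affine and $N(E,\Phi w)\cap\ker\nabla\Phi^T=\{0\}$, then $N(\Phi^{-1}(E),w)\subset\nabla\Phi^TN(E,\Phi w)$.
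- **(N4)** If all normals at $z$ are Fréchet normals, then $N(E,z)$ is the polar of the tangent cone. Moreover, for each tangent vector $u$ there are points $z+\varepsilon u+o(\varepsilon)$ in $E$ as $\varepsilon\downarrow0$.

We call $E$ *γ-regular at* $\bar z\in E$ if there are an open neighborhood $U$ of $\bar z$ and $r>0$ such that
$$\langle\nu,z'-z\rangle\le r|\nu||z'-z|^\gamma,\qquad\forall\,z,z'\in E\cap U,\ \nu\in N(E,z).\tag{2.1}$$
For $\gamma=2$ this is prox-regularity [16]. For $\gamma>1$ it implies the hypothesis of (N4). In Sections 3 and 4 we need only the following assumption.

**Assumption 1** $1<\gamma\le2$, and $\Gamma$ is closed and γ-regular at each of its points.

**Lemma 2.1** *Let $1<\gamma\le2$ and let $\Gamma$ be closed. If $F$ or $F^{-1}$ is γ-paraconvex on every bounded convex set, then Assumption 1 holds.*

*Proof* In either case, for $z,z'$ in a bounded part of $\Gamma$ and $t\in(0,1)$, there is $z_t\in\Gamma$ with $|z_t-z-t(z'-z)|\le rt|z'-z|^\gamma$. A Fréchet normal $\nu$ at $z$ satisfies $\langle\nu,z_t-z\rangle\le o(t)$. Dividing by $t$ gives (2.1) for $\nu$. The inequality passes to limiting normals. □

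The lemma covers $F(x)=(f(x)-K)\times(g(x)+\mathbb R^k_+)$ on a closed convex domain, where $f$ is locally $C^{1,\alpha}$, $K$ is closed and convex, and the components of $g$ are continuous γ-paraconvex functions.

The next lemma is the standard normal cone criterion for transversality, with explicit constants.

**Lemma 2.2** *Let $z\in\Gamma$, $0<\sigma<1$, $t>0$, and let $\Pi$ be an affine subspace with $d(z,\Pi)<\sigma t$. Suppose that $d(\nu,\Pi^\perp)>\sigma$ for every unit normal $\nu$ to $\Gamma$ at a point of $B(z,t)$. Then $d(z,\Gamma\cap\Pi)\le d(z,\Pi)/\sigma$.*

*Proof* Let $w$ minimize $d(\cdot,\Pi)+\sigma|\cdot-z|$ on $\Gamma$. Then $|w-z|\le d(z,\Pi)/\sigma<t$. If $w\notin\Pi$, the gradient $e$ of $d(\cdot,\Pi)$ at $w$ is a unit vector in $\Pi^\perp$. By (N2), $|e+\nu|\le\sigma$ for some $\nu\in N(\Gamma,w)$. Hence $\nu\neq0$ and the sine of the angle between $\nu$ and $-e$ is at most $\sigma$, a contradiction. □

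**Lemma 2.3** *Let (2.1) hold, and let $z,z'\in E$ satisfy $B(z,5|z-z'|)\subset U$ and $r|z-z'|^\alpha\le1/4$. If $g$ is continuous and $g(z)g(z')\le0$, then $g$ has a zero in $E\cap B(z,4|z-z'|)$.*

*Proof* Let $w$ be a nearest point of $E$ to $p=(z+z')/2$, and put $\nu=p-w$. Both $|z-w|$ and $|z'-w|$ are at most $|z-z'|$, so
$$|\nu|^2=\tfrac12\langle\nu,z-w\rangle+\tfrac12\langle\nu,z'-w\rangle\le r|\nu||z-z'|^\gamma .$$
Thus $w$ is within $\frac34|z-z'|$ of both $z$ and $z'$. One of the pairs $(z,w)$, $(w,z')$ again satisfies the sign condition. Repeating this step gives pairs that converge to the required zero. □

**Lemma 2.4** *Let $S(\ell)\ne\emptyset$. Suppose that near each $\bar x\in S(\ell)$ inequality (1.1) holds whenever $s:=d(\ell(x),F(x))+\|\ell'-\ell\|$ is small. Then for every bounded $D\subset\operatorname{Dom}(F)$ there is one $\tau$ for which (1.1) holds for all $x\in D$ and all $\ell'$ near $\ell$.*

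*Proof* Taking $x=\bar x$ shows that $d(\cdot,S(\ell'))$ is bounded on $D$, uniformly for $\ell'$ near $\ell$. So (1.1) holds wherever $s$ is bounded away from zero. The residual $d(\ell(\cdot),F(\cdot))$ is lower semicontinuous and vanishes only on $S(\ell)$. It remains to cover the compact set $S(\ell)\cap\overline D$ by finitely many of the given neighborhoods. □

## 3 Error Bounds for Every γ > 1

We show that few planes pass very close to a small piece of $\Gamma$ and yet miss a slightly larger piece. The first lemma says that, away from a small part of $\Gamma$, most planes through a point meet $\Gamma$ in a stable way.

**Lemma 3.1** *Let Assumption 1 hold. There is a positive integer $L=L(n,m,\gamma)$ with the following property. Let $\Gamma$ satisfy (2.1) on $U$, let $K\subset\Gamma\cap U$ be compact, and let $R>0$. For every small $\sigma>0$ and $t=\sigma^L$ there is a set $K_\sigma\subset K$ such that:*

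*(a) $K_\sigma$ is covered by $C\sigma t^{-m}$ balls of radius $t$.*

*(b) For each $z=(x,y)\in K\setminus K_\sigma$ there is a closed set $\mathcal N_z$ of matrices, with $\mu(\mathcal N_z)\le C\sigma^{1/2}$, such that $\operatorname{gph}\ell'$ meets $\Gamma\cap B(z,t)$ whenever*
$$|\nabla\ell|\le R,\qquad\nabla\ell\notin\mathcal N_z,\qquad|\ell(x)-y|\le\sigma^2t,\qquad\|\ell'-\ell\|\le\sigma^2t .$$

*Proof* For small $\rho>0$, let $N_\rho(z)$ be the set of all normals of length at most $1$ at points of $\Gamma\cap B(z,\rho)$. Call $z\in K$ *ρ-rich* if $N_\rho(z)$ contains more than $\sigma^{-n-1/2}$ vectors with mutual distances greater than $\sigma$. A ρ-rich point is also rich at every larger radius.

Suppose that $8r\rho^\alpha\le\sigma$. We claim that the ρ-rich points in a ball of radius $\rho/\sigma$ are covered by $C\sigma^{1/2-m}$ balls of radius $\rho$.

Take a maximal family of these points with mutual distances greater than $3\rho$. For each member take the normals $\nu$ from the definition, with their base points $w$. For two different pairs $(w,\nu)$, $(w',\nu')$ so obtained, put
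$$u=w-w',\qquad\Delta=|u+(\rho/\sigma)(\nu-\nu')|.$$
If $|u|<\rho/2$, the pairs belong to the same member, so $|\nu-\nu'|>\sigma$ and $\Delta\ge\rho/2$. If $|u|\ge\rho/2$, we use $\langle\nu-\nu',u\rangle\ge-2r|u|^\gamma$, which follows from (2.1), to get
$$\Delta\ge|u|\big(1-2r(\rho/\sigma)|u|^{\gamma-2}\big)\ge|u|(1-4r\rho^\alpha/\sigma)\ge\rho/4 .$$
Thus the points $w+(\rho/\sigma)\nu$ are $\rho/4$-separated. They lie in a ball of radius $3\rho/\sigma$, so there are at most $C\sigma^{-n-m}$ of them. The family therefore has at most $C\sigma^{1/2-m}$ members, which proves the claim.

Fix an integer $i_0>1/\alpha$, put $L=2(n+m)i_0+2$, and let $K_\sigma$ be the set of $t$-rich points. Cover $K$ by $C\sigma^{-(n+m)i_0}$ balls of radius $\sigma^{i_0}$. Apply the claim successively with $\rho=\sigma^{i_0+1},\dots,\sigma^L$. This covers $K_\sigma$ by at most
$$C\sigma^{-(n+m)i_0}\sigma^{L(1/2-m)}=C\sigma t^{-m}$$
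balls of radius $t$, which is (a).

Now let $z\in K\setminus K_\sigma$. Take a maximal family of unit vectors $\nu_i=(\xi_i,\zeta_i)$ in $N_t(z)$ with mutual distances greater than $3\sigma$. The vectors $a\nu_i$, with $a\in[1/2,1]\cap2\sigma\mathbb Z$, have mutual distances greater than $\sigma$. Hence the family has at most $C\sigma^{1/2-n}$ members. Put
$$\mathcal N_z=\bigcup_i\{A:|A|\le R,\ |\xi_i+A^T\zeta_i|\le(4R+9)\sigma\}.$$
If the $i$th set is nonempty, then $|\zeta_i|\ge1/(2R+2)$ for small $\sigma$, and the set has measure at most $C\sigma^n$. So $\mu(\mathcal N_z)\le C\sigma^{1/2}$.

Let $\ell,\ell'$ be as in (b). If a unit vector of $N_t(z)$ were within $\sigma$ of $(\operatorname{gph}\ell')^\perp$, some $\nu_i$ would be within $4\sigma$ of that subspace. This would give $\nabla\ell\in\mathcal N_z$. Also $d(z,\operatorname{gph}\ell')\le C\sigma^2t<\sigma t$. Lemma 2.2 now gives (b). □

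The affine maps that nearly agree with $\ell$ at a point form a thin plate in $\mathcal A$. We need a lower bound for the measure of a union of such plates, one through each point of a given set.

**Lemma 3.2** *Let $k\ge1$. There is $c_0=c_0(n,m,k)>0$ such that the following holds for each $R>0$, all sufficiently small $s>0$, and $\delta=s^k$. Let $Z\subset\{\|\ell\|\le R\}$ be a finite disjoint union of Borel sets $Z_i$. Let $|x_i|\le R$, and let $\mathcal N_i$ be closed sets of matrices with $\mu(\mathcal N_i)\le s^{2nm}$. Then the set*
$$\mathcal P=\bigcup_i\bigcup_{\ell\in Z_i}\{g\in\mathcal A:|\nabla g-\nabla\ell|\le s,\ \nabla g\notin\mathcal N_i,\ |g(x_i)-\ell(x_i)|\le\delta\}$$
*satisfies $\mu(\mathcal P)\ge c_0\,\mu(Z)$.*

*Proof* In this proof $C,c$ depend only on $n,m,k$. Put $J=\log(1/s)$. For a matrix $M$ let $w(M)=|M|^{-nm}$ if $s^2\le|M|\le s$, and $w(M)=0$ otherwise. Then $\int w$ is a constant multiple of $J$. For $\ell\in Z_i$ write $x_\ell=x_i$ and $\mathcal N_\ell=\mathcal N_i$, and define
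$$\varphi_\ell(g)=w(\nabla g-\nabla\ell)\,\delta^{-m}\,\mathbf 1[\,|g(x_\ell)-\ell(x_\ell)|\le\delta\,],\qquad \Psi(g)=\int_Z\varphi_\ell(g)\,\mathbf 1[\nabla g\notin\mathcal N_\ell]\,d\ell .$$
The function $\Psi$ vanishes outside $\mathcal P$. For fixed $x$, the coordinates $g\mapsto(\nabla g,g(x))$ preserve measure. Since $w\le s^{-2nm}$, deleting $\mathcal N_\ell$ lowers the integral of $w(\cdot-\nabla\ell)$ by at most $1$. Hence
$$\int\Psi\ge cJ\mu(Z).\tag{3.1}$$

By symmetry, $\int\Psi^2\le2\int_Z\int_ZQ(\ell,\ell')\,d\ell'\,d\ell$, where
$$Q(\ell,\ell')=\int\varphi_\ell(g)\varphi_{\ell'}(g)\,\mathbf 1[\,|\nabla g-\nabla\ell'|\le|\nabla g-\nabla\ell|\,]\,dg .$$
Where this integrand is nonzero, we have $|\nabla\ell-\nabla\ell'|\le2|\nabla g-\nabla\ell|\le2s$, and so
$$w(\nabla g-\nabla\ell)\le C(|\nabla\ell-\nabla\ell'|+s^2)^{-nm}.$$
Put $u=x_\ell-x_{\ell'}$ and $D=\ell(x_\ell)-\ell'(x_\ell)$. Use the coordinates $M=\nabla g-\nabla\ell'$ and $y=g(x_{\ell'})-\ell'(x_{\ell'})$. The indicators in $\varphi_{\ell'}$ and $\varphi_\ell$ require $|y|\le\delta$ and $|y+Mu-D|\le\delta$. Integration in $y$ gives
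$$Q(\ell,\ell')\le C(|\nabla\ell-\nabla\ell'|+s^2)^{-nm}\,\delta^{-m}\int w(M)\,\mathbf 1[\,|Mu-D|\le2\delta\,]\,dM .$$

The last integral is always at most $CJ$. We claim that it is at most $C(\delta/|D|)^m$ when $|D|\ge4\delta$. For $u=0$ it then vanishes. Otherwise rotate so that $u$ lies along the first axis. The first column $M_1$ of $M$ is confined to a ball of radius $2\delta/|u|$, on which $|M_1|\ge|D|/(2|u|)$. The integral of $|M|^{-nm}$ over the other columns is $C|M_1|^{-m}$. The powers of $|u|$ cancel, and the claim follows.

These bounds no longer involve $x_{\ell'}$. Fix $\ell$ and integrate over $\ell'$ in the coordinates $(\nabla\ell',D)$. Since $|D|\le2R(R+1)\le1/s$ for small $s$,
$$\int_ZQ(\ell,\ell')\,d\ell'\le CJ\Big(J+\int_{4\delta\le|D|\le1/s}|D|^{-m}\,dD\Big)\le CJ^2 .$$
Thus $\int\Psi^2\le CJ^2\mu(Z)$. The lemma follows from (3.1) and the Cauchy–Schwarz inequality. □

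*Remark 3.1* The second moment method is that of Córdoba [5]. For plates of one length it loses a logarithm, and Nikodym sets [6] show that thin plates can overlap heavily. The weight $w$ spreads the mass evenly over about $\log(1/\delta)$ dyadic lengths, which removes the loss.

**Theorem 3.1** *Let Assumption 1 hold. There is $\eta=\eta(n,m,\gamma)>0$ such that, at almost every $\ell\in\mathcal A$, $F$ has a stable error bound with modulus $\omega(s)=(\log(2+1/s))^{-\eta}$.*

*Proof* The set $\Gamma$ is covered by the interiors of countably many closed balls $B$ such that (2.1) holds on a neighborhood of the concentric double $2B$. It suffices to fix one such $B$ and one $R>0$, and to treat $\|\ell\|<R$ and solutions with $(\bar x,\ell(\bar x))\in\operatorname{int}B$. Put $K=\Gamma\cap2B$.

For small $\varepsilon>0$ and $z_0\in\Gamma\cap B$, define
$$H_1=\{\ell:\|\ell\|\le R,\ \operatorname{gph}\ell\text{ meets }\Gamma\cap B(z_0,2\varepsilon)\},\qquad H_2=\{\ell:\operatorname{gph}\ell\text{ meets }\Gamma\cap B(z_0,3\varepsilon)\},$$
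$$W(\delta)=\{\ell:d(\ell,H_1)\le\delta,\ d(\ell,\mathcal A\setminus H_2)\le\delta\},\qquad v(\delta)=\mu(W(\delta)).$$
The sets $W(\delta)$ are compact and increase with $\delta$, and $v(1)\le C$. No constant below depends on $\varepsilon$ or $z_0$.

*Step 1: a recursion for $v$.* Let $0<s\le\varepsilon$. With $L$ from Lemma 3.1, put
$$\sigma=s^{5nm},\qquad t=\sigma^L,\qquad\delta=\sigma^3t=s^k,\qquad k=5nm(L+3).$$
Apply Lemma 3.1 with $R+2$ in place of $R$. There is a constant $C_0$ such that each $\ell\in W(\delta)$ satisfies $|\ell(x)-y|<C_0\delta$ for some $(x,y)\in\Gamma\cap B(z_0,2\varepsilon)\subset K$. Let $O$ be the open set of all $\ell$ with $\|\ell\|<R+2$ that satisfy this inequality for some $(x,y)\in K_\sigma$. Each ball in Lemma 3.1(a) contributes at most $Ct^m$ to $\mu(O)$, so $\mu(O)\le C\sigma$.

By compactness, $Z=W(\delta)\setminus O$ splits into finitely many Borel sets $Z_i$, with points $z_i=(x_i,y_i)\in(K\setminus K_\sigma)\cap B(z_0,2\varepsilon)$, such that $|\ell(x_i)-y_i|<C_0\delta$ on $Z_i$. For small $\varepsilon$ we have $\mu(\mathcal N_{z_i})\le C\sigma^{1/2}\le s^{2nm}$. Lemma 3.2, with $\mathcal N_i=\mathcal N_{z_i}$, gives a set $\mathcal P$ with
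$$\mu(\mathcal P)\ge c_0(v(\delta)-C\sigma).$$

Let $g\in\mathcal P$. For some $i$ we have $\nabla g\notin\mathcal N_{z_i}$ and $|g(x_i)-y_i|\le(C_0+1)\delta\le\sigma^2t$. Since $t\le\varepsilon$, Lemma 3.1(b) shows that $H_2$ contains the ball of radius $\sigma^2t>\delta$ about $g$. Thus $g\notin W(\delta)$. On the other hand, $g$ is within $Cs$ of $W(\delta)$, so $g\in W(\sqrt s)$. Therefore
$$v(\sqrt s)-v(\delta)\ge c_0(v(\delta)-C\sigma).$$
With $\beta=\max\{3/4,1/(1+c_0)\}<1$, this gives
$$v(u^{2k})\le\beta v(u)+Cu,\qquad0<u\le\varepsilon.\tag{3.2}$$

*Step 2: iteration.* Put $u_i=\varepsilon^{(2k)^i}\le2^{-i}$. By (3.2),
$$v(u_i)\le\beta^iv(\varepsilon)+C\sum_{j<i}\beta^{i-1-j}2^{-j}\le C\beta^i .$$
Take the least $i$ with $\beta^i\le\varepsilon^{n+m+1}$, and put
$$q=1+\frac{(n+m+1)\log(2k)}{\log(1/\beta)},\qquad\delta_\varepsilon=\exp(-\varepsilon^{-q}).$$
The number $q$ depends only on $n,m,\gamma$. We have $(2k)^i\le2k\varepsilon^{1-q}$, so $\delta_\varepsilon\le u_i$ for small $\varepsilon$. Hence $v(\delta_\varepsilon)\le C\varepsilon^{n+m+1}$.

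For each dyadic $\varepsilon$, let $z_0$ run through an ε-net of $\Gamma\cap B$ with at most $C\varepsilon^{-n-m}$ points. The union of the corresponding sets $W(\delta_\varepsilon)$ has measure at most $C\varepsilon$. By the Borel–Cantelli lemma, almost every $\ell$ lies outside this union for all small dyadic $\varepsilon$.

*Step 3: the error bound.* Fix such an $\ell$, with $\|\ell\|<R$, and a solution $\bar x$ as above. Let $x$ be near $\bar x$, and let $s=d(\ell(x),F(x))+\|\ell'-\ell\|$ be small and positive; the case $s=0$ is trivial. Choose $y\in F(x)$ with $|y-\ell(x)|\le s$. Then $(x,y)\in\Gamma\cap B$.

Let $\varepsilon$ be the least dyadic number with $\delta_\varepsilon\ge s$, and take a net point $z_0$ within $\varepsilon$ of $(x,y)$. The translate of $\ell$ by the constant $y-\ell(x)$ belongs to $H_1$, so $d(\ell,H_1)\le\delta_\varepsilon$. Since $\ell\notin W(\delta_\varepsilon)$, we get $d(\ell,\mathcal A\setminus H_2)>s$. Thus $\ell'\in H_2$, and
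$$d(x,S(\ell'))\le4\varepsilon\le8(\log(1/s))^{-1/q}.$$
Lemma 2.4 completes the proof, with $\eta=1/q$. □

**Corollary 3.1** *Let Assumption 1 hold. For almost every $\ell$ with $S(\ell)\ne\emptyset$, the set $S(\ell')$ is nonempty for all $\ell'$ near $\ell$. If $\operatorname{Dom}(F)$ is bounded, then for almost every such $\ell$ there is $\tau>0$ with*
$$d(x,S(\ell))\le\tau\Big[\log\Big(2+\frac1{d(\ell(x),F(x))}\Big)\Big]^{-\eta},\qquad\forall\,x\in\operatorname{Dom}(F)\setminus S(\ell).$$

*Proof* Apply Theorem 3.1 and Lemma 2.4. □

Thus the interiority condition of the Robinson–Ursescu theorem holds automatically for almost every solvable problem.

*Remark 3.2* Assumption 1 cannot be relaxed to $\gamma=1$, when (2.1) holds for every closed set. Given a modulus $\omega$, choose $\delta_k\downarrow0$ with $k\omega(\delta_k)\to0$. Let $F(0)=\mathbb R$, $F(1/k)=\delta_k\mathbb Z$, and $F(x)=\emptyset$ otherwise. For almost every $\ell$ we have $S(\ell)=\{0\}$, and the error bound fails along $x=1/k$.

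## 4 Linear and Hölder Error Bounds

The lemmas and the proposition in this section assume $1<\gamma<2$. The first lemma applies Minty's parametrization [15] at a single scale.

**Lemma 4.1** *Let $\pi$ be the orthogonal projection onto a $p$-dimensional subspace. Let $\mathcal J$ be a bounded set of pairs $(z,\nu)$, any two of which satisfy*
$$\pi(\nu-\nu')=\nu-\nu',\qquad|z-z'|\le C|\pi(z-z')|,\qquad\langle\nu,z'-z\rangle\le C|z'-z|^\gamma .$$
*For $0<\varepsilon<1$, the set $\mathcal J$ splits into at most $C\varepsilon^{-p}$ cells, in each of which*
$$|z-z'|\le\varepsilon,\qquad|\nu-\nu'|\le C\varepsilon^\alpha,\qquad|\langle\nu,z'-z\rangle|\le C\varepsilon^\gamma .$$

*Proof* Split the bounded set of points $\pi(z+\varepsilon^{2-\gamma}\nu)$ into $C\varepsilon^{-p}$ parts of diameter at most $\varepsilon$. For two pairs in one part, put $u=\pi(z-z')$. Then
$$|u+\varepsilon^{2-\gamma}(\nu-\nu')|\le\varepsilon,\qquad\langle\nu-\nu',u\rangle\ge-C|u|^\gamma .$$
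Hence $|u|^2\le\varepsilon|u|+C\varepsilon^{2-\gamma}|u|^\gamma$. As $\gamma<2$, we get $|u|\le C\varepsilon$, and then $|\nu-\nu'|\le C\varepsilon^\alpha$. Finally,
$$C\varepsilon^\gamma\ge\langle\nu,z'-z\rangle=\langle\nu-\nu',z'-z\rangle-\langle\nu',z-z'\rangle\ge-C\varepsilon^\gamma .$$
Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. □

**Lemma 4.2** *Let $E\subset\mathbb R^n\times\mathbb R^j$ be closed, and let $j(\alpha n+\gamma)>n$. For almost every affine $h:\mathbb R^n\to\mathbb R^j$, there is no $z\in E\cap\operatorname{gph}h$ at which $E$ is γ-regular and $N(E,z)$ contains a half-space of $(\operatorname{gph}h)^\perp$.*

*Proof* We may restrict $z$ to a compact subset of an open set $U$ on which (2.1) holds. Let $T(z)$ be the span of the tangent cone. By (N4), $T(z)^\perp$ is the largest subspace in $N(E,z)$. Hence
$$d(z'-z,T(z))\le r|z'-z|^\gamma,\qquad z,z'\in E\cap U.\tag{4.1}$$
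Suppose that $N(E,z)$ contains the half-space $M+\mathbb R_+\nu$ of $(\operatorname{gph}h)^\perp$, where $M$ is a subspace. Then $M\subset T(z)^\perp$, so
$$P:=z+(T(z)\cap\nu^\perp)\subset\operatorname{gph}h.$$

We split the triples $(z,\nu,h)$ into countably many families, each with the following properties for some integers $k$ and $l$.

1. $\|h\|\le k$ and $\dim T(z)=l$. For each $\varepsilon<1/k$ there are $z_1,\dots,z_l\in E\cap B(z,\varepsilon)$ with $|\sum a_i(z_i-z)|\ge\varepsilon|a|/k$ for all $a\in\mathbb R^l$.
2. $P_{T(z)}$ is within $1/10$ of $P_{T_0}$ in operator norm, for a fixed subspace $T_0$. Any two base points satisfy $r|z-z'|^\alpha\le1/20$.
3. Either $\nu=0$ throughout the family, or $\nu\in e+(T_0\cap e^\perp)$ and $|\nu-e|\le1/10$ throughout, for a fixed unit vector $e\in T_0$.

Property 1 comes from (N4), applied to a basis of $T(z)$ made of tangent vectors. To obtain property 3, add to $\nu$ a vector of $T(z)^\perp$ that moves it into $T_0$, and then rescale. This keeps $\nu$ in $N(E,z)$ and does not change $P$.

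Fix one family. Let $\pi$ project onto $T_0$ in the first case of property 3, and onto $T_0\cap e^\perp$ in the second. Its rank is $p=\dim P\le n$. For $u=z'-z$, (4.1) and property 2 give $d(u,T_0)\le|u|/5$. In the second case, (2.1) at $z$ and at $z'$ also gives $|\langle e,u\rangle|\le|u|/5$. So $|u|\le2|\pi u|$, and Lemma 4.1 splits the family into $C\varepsilon^{-p}$ cells.

Let $(z,\nu,h)$ and $(z',\nu',h')$ lie in one cell, with planes $P$ and $P'$. Let $w\in P'\cap B(z',\varepsilon)$. Take the points $z_i$ of property 1 for $z'$, and let $w_i$ be their projections onto $z'+T(z')$. By (4.1), $|w_i-z_i|\le r\varepsilon^\gamma$. For small $\varepsilon$ it follows that
$$w-z'=\sum a_i(w_i-z')\quad\text{with }|a|\le2k.$$
By (4.1) at $z$, the points $z'$ and $w_i$ are within $C\varepsilon^\gamma$ of $z+T(z)$. Hence so is $w$. Moreover,
$$|\langle\nu,w-z\rangle|\le|\langle\nu-\nu',w-z'\rangle|+|\langle\nu,z'-z\rangle|\le C\varepsilon^\gamma,$$
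and $|P_{T(z)}\nu|\ge1/2$ unless $\nu=0$. Therefore $d(w,P)\le C\varepsilon^\gamma$.

Thus $|h-h'|\le C\varepsilon^\gamma$ on the projection of $P'\cap B(z',\varepsilon)$ to $\mathbb R^n$. This projection contains a $p$-dimensional disc of radius $\varepsilon/(k+1)$. Keeping the primed triple fixed, we see that the maps $h$ in one cell form a set of measure at most $C\varepsilon^{j(\alpha p+\gamma)}$. The whole family gives measure at most $C\varepsilon^{j(\alpha p+\gamma)-p}$. The exponent is affine in $p$ and positive at $p=0$ and $p=n$. Let $\varepsilon\to0$. □

**Lemma 4.3** *Let $E\subset\mathbb R^n\times\mathbb R$ be closed, and let $q>\max\{\kappa,\gamma\}$. For almost every affine $h:\mathbb R^n\to\mathbb R$, the function $g(x,v)=v-h(x)$ has the following property near each point at which $E$ is γ-regular. If $\delta>0$ is small, $w\in E$ and $|g(w)|\le\delta$, then $g$ takes a value above $\delta$ and a value below $-\delta$ on $E\cap B(w,6\delta^{1/q})$.*

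*Proof* By symmetry we consider only values below $-\delta$. By countable subadditivity we may assume $\|h\|\le R$, and restrict $w$ to a ball $B$, small in terms of $R$ and $r$, such that (2.1) holds on $2B$.

Let $\mathcal J$ consist of the pairs $(w,(a,-1))$ with $w\in E\cap2B$, $(a,-1)\in N(E,w)$ and $|a|\le R+1$. For two such pairs, (2.1) gives
$$|v-v'|\le(R+1)|x-x'|+r(R+2)|w-w'|^\gamma .$$
As $B$ is small, $|w-w'|\le C|x-x'|$. So Lemma 4.1 applies with $p=n$. Choose a representative $(w_*,(a_*,-1))$ in each cell.

Let $\varepsilon$ be small and $\delta=\varepsilon^q$. Call $h$ *bad at scale $\varepsilon$* if there is $w\in E\cap B$ with $|g(w)|\le\delta$ and $g\ge-\delta$ on $E\cap B(w,3\varepsilon)$. In that case let $w_1$ minimize $g+(3\delta/\varepsilon)|\cdot-w|$ on $E\cap B(w,\varepsilon)$. Then $|w_1-w|\le2\varepsilon/3$ and $|g(w_1)|\le\delta$. By (N2), there is a normal at $w_1$ within $3\delta/\varepsilon\le3\varepsilon^\alpha$ of $(\nabla h,-1)$. After rescaling, it forms with $w_1$ an element of $\mathcal J$.

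The representative of its cell satisfies $w_1\in B(w_*,\varepsilon)\subset B(w,3\varepsilon)$. Therefore
$$|\nabla h-a_*|\le C\varepsilon^\alpha,\qquad\min_{E\cap B(w_*,\varepsilon)}g\in[-\delta,\delta].$$
For a given cell and a given $\nabla h$, the second condition confines $h(0)$ to an interval of length $2\delta$. So the bad maps have measure at most $C\varepsilon^{-n+\alpha n+q}=C\varepsilon^{q-\kappa}$. By the Borel–Cantelli lemma, almost every $h$ is bad at only finitely many dyadic scales. For general small $\delta$, use a dyadic $\varepsilon\in[\delta^{1/q},2\delta^{1/q}]$. □

We apply these lemmas to slices of $\Gamma$. For $\bar x\in S(\ell)$ put $\bar z=(\bar x,\ell(\bar x))$ and
$$\Lambda=\Lambda(\ell,\bar x)=\{\lambda\in\mathbb R^m:(\nabla\ell^T\lambda,-\lambda)\in N(\Gamma,\bar z)\}.$$
Under Assumption 1 this is a closed convex cone. For a subspace $V\subset\mathbb R^m$ write $\ell=\ell_0+h$, where $\ell_0=P_{V^\perp}\ell$ and $h=P_V\ell$, and define
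$$E(\ell_0)=\{(x,v)\in\mathbb R^n\times V:(x,\ell_0(x)+v)\in\Gamma\}.$$

**Lemma 4.4** *Let Assumption 1 hold and let $\Lambda\cap V^\perp=\{0\}$. There are a neighborhood $U$ of $\bar w=(\bar x,h(\bar x))$ and a constant $C$ such that, for all $\ell'$ near $\ell$:*

*(a) $d((x,v),E(\ell_0'))\le C\,d((x,\ell_0'(x)+v),\Gamma)$ for all $(x,v)\in U$.*

*(b) $E(\ell'_0)$ satisfies (2.1) on $U$ with constant $C$.*

*(c) $(\nabla h^T\lambda,-\lambda)\in N(E(\ell_0),\bar w)$ for all $\lambda\in P_V\Lambda$.*

*Proof* Put $\Phi(x,v)=(x,\ell_0'(x)+v)$ and let $\Pi$ be its range. Then $E(\ell_0')=\Phi^{-1}(\Gamma)$, and $\Phi$ does not decrease distances. For $\ell'=\ell$, the hypothesis says that $N(\Gamma,\bar z)\cap\Pi^\perp=\{0\}$. By (N1) there is $\sigma\in(0,1)$ such that $d(\nu,\Pi^\perp)>\sigma$ for all unit normals at points near $\bar z$ and all $\ell'$ near $\ell$.

Lemma 2.2, applied at a nearest point of $\Gamma$ to $\Phi(x,v)$, gives (a). By (N3), each normal to $E(\ell_0')$ near $\bar w$ has the form $\nabla\Phi^T\nu$, where $\nu$ is normal to $\Gamma$ and $\sigma|\nu|\le|\nabla\Phi^T\nu|$. So (2.1) for $\Gamma$ gives (b). Finally, $\nabla\Phi^T$ maps Fréchet normals to Fréchet normals. For $\ell'=\ell$ it maps $(\nabla\ell^T\lambda,-\lambda)$ to $(\nabla h^TP_V\lambda,-P_V\lambda)$, which gives (c). □

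Fix a countable family $\mathcal V$ of subspaces of $\mathbb R^m$ that is dense among the subspaces of each dimension.

**Proposition 4.1** *Let Assumption 1 hold. For almost every $\ell$ and every $\bar x\in S(\ell)$ there is $V\in\mathcal V$ with*
$$\Lambda\cap V^\perp=\{0\},\qquad(\alpha n+\gamma)\dim V\le n,\qquad\dim V\le1+\dim(\Lambda\cap-\Lambda).$$

*Proof* If $\Lambda=\{0\}$, take $V=\{0\}$. Otherwise put $M=\Lambda\cap-\Lambda$. If $\Lambda=M$, let $V_0=M$. If $\Lambda\ne M$, choose $e\in M^\perp$ that is strictly positive on the nonzero elements of the pointed cone $\Lambda\cap M^\perp$, and let $V_0=M+\mathbb Re$. In both cases $\Lambda\cap V_0^\perp=\{0\}$. The same holds for a nearby $V\in\mathcal V$ of the same dimension.

The projection $P_V$ is injective on $M$ and maps no element of $\Lambda\setminus M$ into $P_VM$. Hence $P_V\Lambda$ contains a half-space of $V$.

Now fix $V\in\mathcal V$ of dimension $j$ with $j(\alpha n+\gamma)>n$. Let $\mathcal B$ be the set of $\ell$ for which, at some solution, $\Lambda\cap V^\perp=\{0\}$ and $P_V\Lambda$ contains a half-space of $V$. It suffices to prove that $\mathcal B$ is null.

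The first condition is relatively open in the closed set $\{(\ell,\bar x):\bar x\in S(\ell)\}$. The second means that $\Lambda$ contains vectors $\pm\lambda_1,\dots,\pm\lambda_{j-1},\lambda_j$ with $P_V\lambda_1,\dots,P_V\lambda_j$ independent. So $\mathcal B$ is a projection of a σ-compact set, and is measurable. By Lemmas 4.4(b), 4.4(c) and 4.2, for each fixed $\ell_0$ the set of $h$ with $\ell_0+h\in\mathcal B$ is null. Apply Fubini's theorem. □

**Theorem 4.1** *Let Assumption 1 hold with $\gamma>2n/(n+1)$. For almost every $\ell$ and every $\bar x\in S(\ell)$ there is $\tau>0$ such that*
$$d(x,S(\ell'))\le\tau\,d(\ell'(x),F(x))$$
*for all $x$ near $\bar x$ and $\ell'$ near $\ell$. In particular, (1.1) holds with $\omega(s)=s$.*

*Proof* Assumption 1 remains true when $\gamma$ is decreased slightly, so we may assume $\gamma<2$. The hypothesis means that $\alpha n+\gamma>n$. Hence $V=\{0\}$ in Proposition 4.1, and Lemma 4.4(a) gives the inequality. □

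**Theorem 4.2** *Let Assumption 1 hold with $\gamma\le2n/(n+1)$. Suppose that one of the following holds:*

*(i) $\gamma>3n/(2n+2)$;*

*(ii) $m=1$;*

*(iii) every nonempty value of $F$ is convex and has nonempty interior.*

*Then, at almost every $\ell$, $F$ has a stable error bound with modulus $s^\theta$ for every $0<\theta<1/(n(2-\gamma))$.*

*Proof* Here $\gamma<2$ and $\kappa\ge\gamma$. By countability it suffices to treat one $\theta=1/q$ with $q>\kappa$.

In each case the subspace in Proposition 4.1 has dimension at most one. In case (i) this is because $2(\alpha n+\gamma)>n$, and case (ii) is clear. In case (iii), $-\Lambda$ lies in the normal cone of the solid convex set $F(\bar x)$, so it contains no line. Dimension zero is settled by Lemma 4.4(a). We therefore fix a line $V\in\mathcal V$ and identify it with $\mathbb R$.

Let $\mathcal B$ be the set of $\ell$ for which (1.1), with $\omega(s)=s^\theta$, fails at some solution with $\Lambda\cap V^\perp=\{0\}$. Both distances in (1.1) are lower semicontinuous in all their variables. Failure means that for each integer $k$ there is a pair $(x,\ell')$ within $1/k$ of $(\bar x,\ell)$ that violates (1.1) with $\tau=k$. So $\mathcal B$ is analytic, and hence measurable [13]. By Fubini's theorem, it is enough to show that $\ell_0+h\notin\mathcal B$ whenever $h$ has the property in Lemma 4.3 for $E(\ell_0)$.

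Let $\bar x$ be a solution with $\Lambda\cap V^\perp=\{0\}$. Let $x$ be near $\bar x$, and let $s=d(\ell(x),F(x))+\|\ell'-\ell\|$ be small and positive. Put $g(u,v)=v-h(u)$ and $g'(u,v)=v-h'(u)$. By Lemma 4.4(a), there is $w\in E(\ell_0)$ within $Cs$ of $(x,h(x))$, and so $|g(w)|\le Cs$. For a large constant $C_1$, Lemma 4.3 gives
$$w_\pm\in E(\ell_0)\cap B(w,6(C_1s)^\theta)\quad\text{with}\quad\pm g(w_\pm)>C_1s .$$
By Lemma 4.4(a) again, there are $w'_\pm\in E(\ell_0')$ within $Cs$ of $w_\pm$, with $C$ independent of $C_1$. If $C_1$ is large enough, then $\pm g'(w_\pm')>0$. By Lemmas 4.4(b) and 2.3, $g'$ has a zero in $E(\ell_0')$ within a constant multiple of $s^\theta$ of $w$. The first coordinate of this zero lies in $S(\ell')$. This proves (1.1) for small $s$, and Lemma 2.4 completes the proof. □

*Remark 4.1* By Lemma 2.4, the bounds (1.1) in Theorems 4.1 and 4.2 are global if $S(\ell)\neq\emptyset$ and $\operatorname{Dom}(F)$ is bounded. Together the theorems give a linear or Hölder bound for $\gamma\ge3/2$ in all dimensions. They also give one for every $\gamma\in(1,2]$ when $n\le2$, or when the problem is a system of γ-paraconvex inequalities.

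## 5 Sharpness of the Threshold and the Exponent

**Theorem 5.1** *Let $1<\gamma<2n/(n+1)$ and $\theta>1/(n(2-\gamma))$. There are a compactly supported $f\in C^{1,\alpha}(\mathbb R^n)$ and a nonempty open set of affine functions such that, for almost every $\ell$ in this set, the inequality $f(x)\le\ell(x)$ has a solution at which no local error bound of order $\theta$ holds.*

*Proof* Since $\kappa>\gamma$, we can choose $q$ with $\max\{\gamma,1/\theta\}<q<\kappa$. For a real affine function $\ell$ put
$$\|\ell\|_{x,\varepsilon}=\max\{\varepsilon^{-\gamma}|\ell(x)|,\ \varepsilon^{-\alpha}|\nabla\ell|\},\qquad\Omega=\{\ell:\|\ell\|_{0,1}\le1\}.$$

*Step 1: a covering.* For small $\rho\le1/20$, choose at least $c\rho^{-n}$ points $x_i\in B(0,1/2)$ with disjoint balls $B(x_i,10\rho)$. We claim that there are $\ell_i\in2\Omega$ such that each $\ell\in\Omega$ satisfies $\|\ell-\ell_i\|_{x_i,\rho}\le1$ for at least $2\rho^{\gamma-q}$ indices $i$.

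Choose the $\ell_i$ independently and uniformly in $2\Omega$. For fixed $\ell\in\Omega$, the number of indices with $\|\ell-\ell_i\|_{x_i,\rho}\le1/2$ is binomial, with mean
$$M\ge c\rho^{-n+\alpha n+\gamma}=c\rho^{\gamma-\kappa}.$$
By Chernoff's inequality [4], this number is below $M/2$ with probability at most $e^{-M/8}$. For small $\rho$, some choice of the $\ell_i$ therefore makes it at least $M/2$ at every point of a $(\rho^\gamma/4)$-net of $\Omega$ in the norm $\|\cdot\|_{0,1}$, since such a net needs only $C\rho^{-\gamma(n+1)}$ points. The claim follows from $\|\cdot\|_{x_i,\rho}\le2\rho^{-\gamma}\|\cdot\|_{0,1}$ and $q<\kappa$. Fix this $\rho$ and these $\ell_i$.

*Step 2: the function.* For a word $I$ of length $k$ in the indices $i$, put $\varepsilon_I=\rho^k$. Starting from $x_\emptyset=0$ and $\ell_\emptyset=0$, define
$$x_{Ii}=x_I+\varepsilon_Ix_i,\qquad\ell_{Ii}(x)=\ell_I(x)+\varepsilon_I^\gamma\,\ell_i\Big(\frac{x-x_I}{\varepsilon_I}\Big).$$
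By rescaling Step 1, each $\ell\in\Omega$ satisfies
$$\|\ell-\ell_I\|_{x_I,\varepsilon_I}\le1\tag{5.1}$$
for at least $2^k\rho^{k(\gamma-q)}$ words of length $k$.

Let $\varphi$ and $\psi$ be smooth cutoffs, equal to $1$ on $B(0,8)$ and $B(0,2)$ and supported in $B(0,10)$ and $B(0,3)$, respectively. Fix a unit vector $e$, and put $y_I=x_I+5\varepsilon_Ie$ and $u_I=(x-y_I)/\varepsilon_I$. For numbers $s_I\in[-8,8]$ define
$$f(x)=\sum_I\Big[\varepsilon_I^\gamma(s_I+|u_I|^2)\psi(u_I)+\sum_i(\ell_{Ii}-\ell_I)(x)\,\varphi\Big(\frac{x-x_{Ii}}{\varepsilon_{Ii}}\Big)\Big].$$
The terms with $I$ of length $k$ have disjoint supports. Their sum $f_k$ satisfies $|D^jf_k|\le C\rho^{k(\gamma-j)}$ for $j=0,1,2$. Since $0<\alpha<1$,
$$|\nabla f(x)-\nabla f(x')|\le C\sum_k\min\{\rho^{k\alpha},\rho^{k(\alpha-1)}|x-x'|\}\le C|x-x'|^\alpha .$$

The balls $B(x_{Ii},10\varepsilon_{Ii})$ are disjoint and lie in $B(x_I,\varepsilon_I)$. The support of $\psi(u_I)$ lies in $\{2\varepsilon_I\le|x-x_I|\le8\varepsilon_I\}$. So the sum telescopes on $B(y_I,2\varepsilon_I)$, where
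$$f=\ell_I+\varepsilon_I^\gamma(s_I+|u_I|^2).$$

*Step 3: the choice of the $s_I$.* Take the $s_I$ independent and uniform in $[-8,8]$, and fix $\ell\in\Omega$. If (5.1) holds, then on $B(y_I,2\varepsilon_I)$
$$f-\ell=\varepsilon_I^\gamma\big(s_I+|u_I|^2-b-\langle a,u_I\rangle\big),$$
where $|b|\le6$ and $|a|\le1$ depend only on $\ell$ and $I$. The minimum is attained at $u_I=a/2$. It lies in $(0,\varepsilon_I^q]$ with probability $\varepsilon_I^{q-\gamma}/16$. The probability that this happens for no word of length $k$ satisfying (5.1) is therefore at most $\exp(-2^k/16)$.

By the Borel–Cantelli lemma and Fubini's theorem, we can fix the $s_I$ so that, for almost every $\ell\in\Omega$ and all large $k$, there is $p_k\in B(0,10)$ with
$$0<f(p_k)-\ell(p_k)\le\rho^{kq},\qquad f>\ell\ \text{ on }B(p_k,\rho^k).$$
Any accumulation point $\bar x$ of $(p_k)$ satisfies $f(\bar x)=\ell(\bar x)$. The distance from $p_k$ to the solution set is at least $\rho^k$, whereas $\rho^{kq\theta}=o(\rho^k)$. So no error bound of order $\theta$ holds at $\bar x$. □

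The multifunction $F(x)=[f(x),\infty)\times\mathbb R^{m-1}$ is γ-paraconvex, has closed graph, and satisfies condition (iii) of Theorem 4.2. Hence the exponent in Theorem 4.2 cannot be raised when $\gamma<2n/(n+1)$. Taking $\theta=1$ shows that the threshold in Theorem 4.1 cannot be lowered. Both conclusions hold for every $n\ge2$ and $m\ge1$.

*Remark 5.1* Some cases remain undecided. We do not know whether the linear bound holds at $\gamma=2n/(n+1)$, or whether the order $1/(n(2-\gamma))$ is itself attained. For $m\ge2$ and $1<\gamma\le3n/(2n+2)$, we do not know whether the logarithmic modulus in Theorem 3.1 can always be replaced by a power. Multifunctions that are γ-paraconvex only for $\gamma\le1$ are not treated here.
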